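# A short proof of the optimal clock theorem and of the HJB equation for the averaged minimum time problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the averaged time-optimal control problem of Cavagnari, Marigonda and Piccoli. The dynamics is a continuous differential inclusion with compact convex values and linear growth, and the target is closed and strongly invariant. We give a short proof that the classical minimum time function is an optimal clock whenever it is integrable. We then derive the Hamilton–Jacobi–Bellman inequalities for the value function at every measure which has finite value and finite second moment, and gives no mass to the target. Both proofs rest on one lexicographic selection in the style of Krylov, which also provides an autonomous Borel feedback that is optimal for all initial measures of finite value.

**Mathematics Subject Classification.** 34A60, 49J15, 49L25.

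**Keywords and phrases.** Minimum time function, differential inclusions, semiflow selection, continuity equation, viscosity solutions.

## 1. Introduction

A large population of agents, or a single agent whose position is uncertain, is naturally described by a probability measure on $\mathbb R^d$. When the agents must reach a target $S$, there are several ways to measure the time they need. The arrival time of the last agent is studied in [7], constraints on the total control effort are added in [10], and [4] deals with interacting particles under a common external control.

In [8, 9], Cavagnari, Marigonda and Piccoli proposed an averaged criterion. The agents are initially distributed according to $\mu$ and move, without interacting, along solutions of

$$\dot\gamma(t)\in F(\gamma(t)).\tag{1.1}$$

The agent at $x$ receives a stock $f_0(x)$, called the *clock-function*, and consumes it at unit rate until it enters $S$. The value $\tau(\mu)$ is the least total stock $\int f_0\,d\mu$ that suffices.

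There are two main results in [9], both under the assumptions of Definition 2.1 below. The first, Corollary 3.8 there, says that the classical minimum time function $T(\cdot)$ is an optimal clock if $T\in L^1_\mu$ and $\mu$ has a finite moment of some order $p>1$. (For bounded $T$, see also [8].) The second, Theorem 4.6 there, says that the value function is a viscosity solution of a Hamilton–Jacobi–Bellman equation. It is stated on open sets of measures supported off $S$, with bounded second moments, on which $T$ is integrable and the value is continuous.

We reprove both results by choosing the curves of the individual agents before any measure is introduced.

- For the first result, [9] selects optimal curves on a bounded interval, obtains a velocity field by disintegration, and reaches infinite time by Zorn's lemma and a concatenation of measures. We take the lexicographically least optimal curve on $[0,+\infty[$ from each point. These curves form a semiflow, so they are integral curves of a single field, and it only remains to push $\mu$ forward (Theorem 3.5). No moment of $\mu$ is needed.
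- For the second result, [9] builds $C^1$ curves with prescribed initial velocities through Michael's theorem, mollification and Kuratowski limits. We use no initial velocities. Both viscosity inequalities come from one integral inequality and its case of equality (Theorem 4.3).

Selection by successive optimization of Laplace transforms is due to Krylov [11]. Its deterministic form, with applications to differential inclusions, is due to Cardona and Kapitanski [6]. We place the arrival time at the head of their list of functionals, and we prove everything we need about the selection. Reducing a problem for non-interacting agents to a single agent is a familiar principle; see [12] for discrete time. The passage from dynamic programming to viscosity inequalities follows the classical scheme [5], as it does in [9]. In that step we freeze a covector at the initial point of each agent, much as the initial control is carried along in Lemma 3.12 of [10] for control-affine systems.

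From the theory of differential inclusions we use only the basic existence and compactness theorem. The superposition principle appears once, in Lemma A.2. That lemma covers a possibility which the definitions of [9] allow but its proof does not treat: agents who meet may share their stocks.

Section 2 fixes the assumptions and the notation. Section 3 states the problem and proves the optimality of $T(\cdot)$ and the Dynamic Programming Principle. Section 4 treats the Hamilton–Jacobi–Bellman equation. Appendix A contains the selection lemma and the lemma on shared stocks.

## 2. Preliminaries and notation

We follow the notation of [2, 9]. Thus $\mathscr P(X)$ and $\mathscr M^+(X)$ are the probability measures and the finite positive Borel measures on $X$, $r\sharp\mu$ is a push-forward, and $\chi_A$ is a characteristic function. We set $\mathrm m_p(\mu)=\int|x|^p\,d\mu$. The space $\mathscr P_p(\mathbb R^d)$ of probability measures with finite $p$-moment carries the Wasserstein distance $W_p$. For $R>0$ we write $\Gamma_R=C^0([0,R];\mathbb R^d)$ and $e_t(x,\gamma)=\gamma(t)$. The image of $\mu$ under a Borel map $x\mapsto(x,\gamma_x)$ is denoted by $\mu\otimes\delta_{\gamma_x}$.

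An *admissible trajectory* is a locally absolutely continuous curve satisfying (1.1) for a.e. $t$.

**Definition 2.1** (Standing assumptions). The following hold throughout the paper.

- $(F_0)$ The map $F:\mathbb R^d\rightrightarrows\mathbb R^d$ is Hausdorff continuous, with nonempty compact convex values.
- $(F_1)$ There is $C>0$ such that $|w|\le C(1+|x|)$ for all $x$ and all $w\in F(x)$.
- $(S)$ The target $S\subseteq\mathbb R^d$ is nonempty, closed and *strongly invariant*: an admissible trajectory which is in $S$ at some time stays in $S$ afterwards.

In [9], invariance is required only from positive times on. This is equivalent, because trajectories can be prolonged backwards by applying Proposition 2.2 to $-F$.

We denote by $v^0(x)$ the element of least norm of $F(x)$. It is continuous in $x$ by $(F_0)$. By Gronwall's inequality, an admissible trajectory with $\gamma(0)=x$ satisfies

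$$1+|\gamma(t)|\le(1+|x|)e^{Ct},\qquad|\dot\gamma(t)|\le C(1+|x|)e^{Ct}\quad\text{a.e.}\tag{2.1}$$

**Proposition 2.2.** *Let $G:\mathbb R^d\rightrightarrows\mathbb R^d$ have closed graph and nonempty convex values, and satisfy $(F_1)$. Then $\dot\gamma\in G(\gamma)$ has a solution on $[0,+\infty[$ from every initial point. The solutions starting in a given compact set form a compact set for locally uniform convergence.*

*Proof.* See Chapter 2, Sections 1 and 2 in [3]. Blow-up is excluded by (2.1). $\square$

Let $\mathcal X$ be the set of admissible trajectories on $[0,+\infty[$, with the metrizable topology of locally uniform convergence. By Proposition 2.2, the map $\gamma\mapsto\gamma(0)$ from $\mathcal X$ to $\mathbb R^d$ is continuous, surjective and *proper*, that is, preimages of compact sets are compact.

The *arrival time* of a curve is $\theta(\gamma)=\inf\{t:\gamma(t)\in S\}$, with $\inf\emptyset=+\infty$. By $(S)$, admissible trajectories satisfy

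$$\theta(\gamma)\le t\iff\gamma(t)\in S.\tag{2.2}$$

Hence $\theta$ is l.s.c. on $\mathcal X$. The *classical minimum time function* is

$$T(x)=\min\{\theta(\gamma):\gamma\in\mathcal X,\ \gamma(0)=x\}\in[0,+\infty].$$

It vanishes exactly on $S$. Concatenating trajectories gives

$$T(\gamma(t))\ge\big(T(\gamma(0))-t\big)^+\quad\text{for every admissible }\gamma.\tag{2.3}$$

## 3. The time-optimal problem with mass loss

We first recall the problem from Section 3 of [9].

**Definition 3.1.** Let $\mu\in\mathscr P(\mathbb R^d)$. A measure $\boldsymbol\eta\in\mathscr P(\mathbb R^d\times\Gamma_R)$ *represents an admissible mass-preserving trajectory from $\mu$* if $e_0\sharp\boldsymbol\eta=\mu$ and there is a Borel field $v_t(y)\in F(y)$ such that, for $\boldsymbol\eta$-a.e. $(x,\gamma)$, the curve $\gamma$ is absolutely continuous and

$$\gamma(0)=x,\qquad\dot\gamma(t)=v_t(\gamma(t))\quad\text{for a.e. }t\in[0,R].$$

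The trajectory in question is $\mu_t=e_t\sharp\boldsymbol\eta$. By the chain rule and Fubini's theorem it solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$. It makes no difference to ask $v_t(y)\in F(y)$ only $d\mu_t\,dt$-a.e., since $v$ can be replaced by $v^0$ on the exceptional set.

**Definition 3.2** (Clock-trajectories and value). A family $\{\tilde\mu_t\}_{t\ge0}\subseteq\mathscr M^+(\mathbb R^d)$ is an *admissible clock-trajectory* for $\mu$, with Borel *clock-function* $f_0:\mathbb R^d\to[0,+\infty]$, if there are $T_n\to+\infty$ and $\boldsymbol\eta_n\in\mathscr P(\mathbb R^d\times\Gamma_{T_n})$ such that:

1. each $\boldsymbol\eta_n$ represents an admissible mass-preserving trajectory from $\mu$;
2. if $T_n\le T_m$, restriction of curves to $[0,T_n]$ sends $\boldsymbol\eta_m$ to $\boldsymbol\eta_n$;
3. $\tilde\mu_t=\chi_{S^c}\,e_t\sharp\big((f_0(x)-t)\boldsymbol\eta_n\big)$ for $t\in[0,T_n]$.

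The value $\tau(\mu)$ is the infimum of $\tilde\mu_0(\mathbb R^d)$ over these families, and a clock-function attaining it is *optimal*. For $\mu\in\mathscr P_p(\mathbb R^d)$, the value $\tau_p(\mu)\ge\tau(\mu)$ is obtained by also requiring $\mathrm m_p(\tilde\mu_t)<+\infty$ for all $t$.

We do not need the restriction $\operatorname{supp}\mu\cap S=\emptyset$ of Definition 3.4 in [9]. By $(S)$, the values of $f_0$ on $S$ play no role, and we set them to zero. Then $\tilde\mu_0=f_0\mu$.

**Remark 3.3.** In Remark 3.5 of [9], positivity of $\tilde\mu_t$ is taken to mean that no agent overdraws its own stock: for all $n$ and $t\le T_n$,

$$f_0(x)\ge t\quad\text{for }\boldsymbol\eta_n\text{-a.e. }(x,\gamma)\text{ with }\gamma(t)\notin S.\tag{N}$$

Definition 3.2 asks slightly less. For example, let $F\equiv[-1,0]$, $S=\,]-\infty,0]$ and $\mu=\frac12(\delta_1+\delta_2)$. The agent at $2$ moves at unit speed, while the agent at $1$ waits for it and then travels with it. The clock $f_0(1)=3$, $f_0(2)=1$ is admissible, although $T(2)=2$. All our results hold whether or not (N) is added to Definition 3.2.

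The next proposition is the core of the argument.

**Proposition 3.4** (Optimal feedback). *There are a Borel map $x\mapsto\gamma_x\in\mathcal X$ and a Borel selection $v$ of $F$ such that, for every $x\in\mathbb R^d$,*

$$\gamma_x(0)=x,\qquad\theta(\gamma_x)=T(x),\qquad\dot\gamma_x(t)=v(\gamma_x(t))\quad\text{for a.e. }t\ge0.$$

*Moreover $T$ is Borel, and $T(\gamma_x(t))=(T(x)-t)^+$ for all $t\ge0$.*

*Proof.* Set $J_0=\theta$, and let $J_1,J_2,\dots$ enumerate the continuous functionals

$$\gamma\mapsto\int_0^{+\infty}e^{-ns}\arctan\gamma^i(s)\,ds,\qquad n\ge1\text{ an integer},\quad1\le i\le d.$$

They separate the points of $\mathcal X$, by the substitution $u=e^{-s}$ and the Weierstrass approximation theorem. Let $\gamma_x$ be the trajectory from $x$ for which $(J_0,J_1,\dots)$ is lexicographically least. By Lemma A.1 it exists, is unique, and is Borel in $x$. Since $J_0$ comes first, $\theta(\gamma_x)=T(x)$, and so $T$ is Borel.

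Fix $x$ and $t$, and put $y=\gamma_x(t)$. For $\xi\in\mathcal X$ starting at $y$, let $\hat\xi$ follow $\gamma_x$ up to time $t$ and $\xi(\cdot-t)$ afterwards. Then

$$\theta(\hat\xi)=\min\{t,T(x)\}+\theta(\xi),\qquad J_k(\hat\xi)=a_k+b_kJ_k(\xi)\quad(k\ge1),\tag{3.1}$$

where $a_k\in\mathbb R$ and $b_k>0$ do not depend on $\xi$. Thus $\xi\mapsto\hat\xi$ is strictly increasing for the lexicographic order. It sends $\gamma_x(t+\cdot)$ to $\gamma_x$, the least trajectory from $x$. Hence $\gamma_x(t+\cdot)$ is the least trajectory from $y$:

$$\gamma_x(t+s)=\gamma_{\gamma_x(t)}(s)\quad\text{for all }s,t\ge0.\tag{3.2}$$

The first identity in (3.1) now gives $T(y)=(T(x)-t)^+$.

For $y\in\mathbb R^d$, define $v(y)=\lim_{j\to\infty}j\,(\gamma_y(1/j)-y)$ if this limit exists and lies in $F(y)$, and $v(y)=v^0(y)$ otherwise. This is a Borel selection of $F$. By (3.2), $v(\gamma_x(t))=\dot\gamma_x(t)$ at every $t$ where $\gamma_x$ is differentiable and satisfies (1.1). $\square$

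We write $\Phi_t(x)=\gamma_x(t)$ and $\mu_t^*=\Phi_t\sharp\mu$.

**Theorem 3.5** (Optimal clock). *For every $\mu\in\mathscr P(\mathbb R^d)$,*

$$\tau(\mu)=\int_{\mathbb R^d}T\,d\mu.$$

*If the integral is finite, then $T(\cdot)$ is an optimal clock-function, with clock-trajectory $\tilde\mu_t=T\mu_t^*$.*

*Proof.* Suppose $T\in L^1_\mu$. Take $f_0=T$, $T_n=n$ and $\boldsymbol\eta_n=\mu\otimes\delta_{\gamma_x|_{[0,n]}}$. Item 1 of Definition 3.2 holds by Proposition 3.4, and item 2 holds by construction. By (2.2), $\gamma_x(t)\notin S$ exactly when $t<T(x)$. So (N) holds, and item 3 defines the finite positive measures

$$\tilde\mu_t=\Phi_t\sharp\big((T-t)^+\mu\big)=T\mu_t^*,$$

which are narrowly continuous in $t$. Thus $T$ is an admissible clock-function, of cost $\int T\,d\mu$.

Conversely, let $\mu$ be arbitrary and let $f_0$ be an admissible clock-function for it. Under (N), we have $f_0\ge t$ $\mu$-a.e. on $\{T>t\}$ for each rational $t\ge0$. Hence $f_0\ge T$ $\mu$-a.e., and $\int f_0\,d\mu\ge\int T\,d\mu$. If (N) is not imposed, this last inequality is Lemma A.2. $\square$

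**Corollary 3.6** (Dynamic Programming Principle). *Let $\boldsymbol\eta\in\mathscr P(\mathbb R^d\times\Gamma_R)$ be concentrated on admissible trajectories, and set $\mu_t=e_t\sharp\boldsymbol\eta$, $\mu=\mu_0$. Then, for $t\in[0,R]$,*

$$\tau(\mu)\le t+\tau(\mu_t),\qquad\tau(\mu)=\int\min\{t,T\}\,d\mu+\tau(\mu_t^*).\tag{3.3}$$

*In particular, $\tau(\mu)=t+\tau(\mu^*_t)$ as long as $\mu_t^*(S)=0$.*

*Proof.* Integrate (2.3) against $\boldsymbol\eta$, integrate $T=\min\{t,T\}+T\circ\Phi_t$ against $\mu$, and apply Theorem 3.5. $\square$

**Corollary 3.7** (Moments). *Let $p\ge1$, $\mu\in\mathscr P_p(\mathbb R^d)$ and $T\in L^1_\mu$.*

1. *If $\int|x|^p\,T\,d\mu<+\infty$, then $\tau_p(\mu_t^*)=\tau(\mu_t^*)$ for all $t\ge0$.*
2. *If $\tau_p$ is l.s.c. at $\mu$, then $\tau_p(\mu)=\tau(\mu)$.*

*Proof.* In the first case, (2.1) and $T\circ\Phi_s\le T$ show that every $T\mu_s^*$ has finite $p$-moment. By (3.2), the optimal clock-trajectory from $\mu_t^*$ is $\{T\mu_{t+s}^*\}_{s\ge0}$, so it competes for $\tau_p$.

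In the second case, the normalized restrictions of $\mu$ to large balls satisfy the hypothesis of item 1 and converge to $\mu$ in $W_p$. Their values converge to $\int T\,d\mu$, so $\tau_p(\mu)\le\tau(\mu)$. $\square$

**Remark 3.8.** Some hypothesis is needed in Corollary 3.7. If $F\equiv\{-1\}$ and $S=\,]-\infty,0]$, agents never meet, so $f_0(x)\ge x^+$ $\mu$-a.e. Then $\tau_p(\mu)=+\infty>\tau(\mu)$ for any $\mu\in\mathscr P_p(\mathbb R)$ supported in $[1,+\infty[$ with $\mathrm m_{p+1}(\mu)=+\infty$. Without such a hypothesis, the representation formula in Corollary 3.9 of [9] should be read as a statement on the restriction of $\tau$ to $\mathscr P_p(\mathbb R^d)$.

## 4. The Hamilton–Jacobi–Bellman equation

We use the differentials and the Hamiltonian of Section 4 in [9].

**Definition 4.1.** Let $V$ be an extended real function on $\mathscr P_2(\mathbb R^d)$, finite at $\mu$, and let $\delta>0$. A field $\psi\in L^2_\mu(\mathbb R^d;\mathbb R^d)$ belongs to $D^+_\delta V(\mu)$ if

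$$V(e_t\sharp\boldsymbol\eta)-V(\mu)\le\int\langle\psi\circ e_0,e_t-e_0\rangle\,d\boldsymbol\eta+(\delta+o(1))\|e_t-e_0\|_{L^2_{\boldsymbol\eta}}\quad\text{as }t\to0^+,$$

for every $R>0$ and $\boldsymbol\eta\in\mathscr P(\mathbb R^d\times\Gamma_R)$ such that $t\mapsto e_t\sharp\boldsymbol\eta$ is an absolutely continuous curve in $\mathscr P_2(\mathbb R^d)$ starting at $\mu$. We set $D^-_\delta V(\mu)=-D^+_\delta(-V)(\mu)$ and

$$\mathscr H_F(\mu,\psi)=-1-\inf\Big\{\int\langle\psi,w\rangle\,d\mu:\ w\in L^2_\mu,\ w(x)\in F(x)\ \mu\text{-a.e.}\Big\}.$$

A continuous $V$ is a *viscosity solution* of $\mathscr H_F(\mu,DV(\mu))=0$ on a set $\mathcal A$ if there is $K>0$ such that, for all $\mu\in\mathcal A$ and $\delta>0$,

$$\mathscr H_F(\mu,\psi)\le K\delta\ \text{ for }\psi\in D^+_\delta V(\mu),\qquad\mathscr H_F(\mu,\psi)\ge-K\delta\ \text{ for }\psi\in D^-_\delta V(\mu).\tag{4.1}$$

Let $h(y,q)=\min_{w\in F(y)}\langle q,w\rangle$, and let $F_q(y)$ be the set of minimizers. The function $h$ is continuous, and $|h(y,q)|\le C(1+|y|)|q|$. Every $\xi\in\mathcal X$ satisfies

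$$\langle q,\xi(t)-\xi(0)\rangle\ge\int_0^th(\xi(s),q)\,ds\quad\text{for all }t\ge0.\tag{4.2}$$

**Lemma 4.2** (Case of equality). *There is a Borel map $(x,q)\mapsto(\xi_{x,q},w_{x,q})\in\mathcal X\times\mathbb R^d$ such that $w_{x,q}\in F_q(x)$, and $\xi_{x,q}$ starts at $x$ and gives equality in (4.2) for all $t$.*

*Proof.* The triples $(\xi,q,w)$ with equality in (4.2) and $w\in F_q(\xi(0))$ form a closed subset of $\mathcal X\times\mathbb R^d\times\mathbb R^d$. On this set, the map $(\xi,q,w)\mapsto(\xi(0),q)$ is continuous and proper. It is surjective because $F_q$ satisfies the hypotheses of Proposition 2.2, and solutions of $\dot\xi\in F_q(\xi)$ give equality in (4.2). By Lemma A.1 it has a Borel right inverse. $\square$

Taking a Borel representative of $\psi$ and the selection $w(x)=w_{x,\psi(x)}$, we find

$$\mathscr H_F(\mu,\psi)=-1-\int h(x,\psi(x))\,d\mu(x).\tag{4.3}$$

**Theorem 4.3** (Viscosity inequalities). *Let $\mu\in\mathscr P_2(\mathbb R^d)$ satisfy $\mu(S)=0$ and $T\in L^1_\mu$, and set $K=C\big(1+\mathrm m_2(\mu)^{1/2}\big)$. Then $V=\tau$ satisfies (4.1) at $\mu$ for every $\delta>0$.*

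*The same holds for $V=\tau_2$, provided that $\int|x|^2\,T\,d\mu<+\infty$ or that $\tau_2$ is l.s.c. in a neighbourhood of $\mu$.*

*Proof.* Fix $\psi\in L^2_\mu$ and put $I=\int h(x,\psi(x))\,d\mu$, so that $\mathscr H_F(\mu,\psi)=-1-I$ by (4.3).

Given a Borel family $\xi_x\in\mathcal X$ with $\xi_x(0)=x$, let $\boldsymbol\eta=\mu\otimes\delta_{\xi_x|_{[0,1]}}$ and $\mu_t=e_t\sharp\boldsymbol\eta$. By (2.1),

$$W_2(\mu_s,\mu_t)\le\|e_t-e_s\|_{L^2_{\boldsymbol\eta}}\le Ke^{Ct}(t-s),\qquad0\le s\le t\le1,\tag{4.4}$$

so $\boldsymbol\eta$ may be used in Definition 4.1. By (4.2) and dominated convergence, with majorant $Ce^C(1+|x|)|\psi(x)|$,

$$\int\langle\psi\circ e_0,e_t-e_0\rangle\,d\boldsymbol\eta\ \ge\ \int\!\!\int_0^th(\xi_x(s),\psi(x))\,ds\,d\mu(x)=tI+o(t).\tag{4.5}$$

We use only two properties of $V$: that $V\ge\tau$, and that $V(\mu_t^*)=\tau(\mu_t^*)$ for small $t\ge0$. For $V=\tau_2$, the second follows from Corollary 3.7 and the continuity of $t\mapsto\mu_t^*$ given by (4.4).

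**Claim 1.** *If $\psi\in D^+_\delta V(\mu)$, then $-1-I\le K\delta$.*

*Proof of Claim 1.* Choose $\xi_x=\xi_{x,\psi(x)}$, so that equality holds in (4.5). By (3.3) and (4.4),

$$-t\le\tau(\mu_t)-\tau(\mu)\le V(\mu_t)-V(\mu)\le tI+K\delta t+o(t).$$

Divide by $t$ and let $t\to0^+$. $\diamond$

**Claim 2.** *If $\psi\in D^-_\delta V(\mu)$, then $-1-I\ge-K\delta$.*

*Proof of Claim 2.* Choose $\xi_x=\gamma_x$, so that $\mu_t=\mu_t^*$. By (3.3), (4.4) and (4.5),

$$-\int\min\{t,T\}\,d\mu=V(\mu_t^*)-V(\mu)\ge tI-K\delta t+o(t).$$

Since $\mu(S)=0$, we have $T>0$ $\mu$-a.e. Hence the left-hand side divided by $t$ tends to $-1$. $\diamond$

The two claims are the inequalities (4.1). $\square$

**Corollary 4.4** (Theorem 4.6 in [9]). *Let $\mathcal A\subseteq\mathscr P_2(\mathbb R^d)$ be open, with $\sup_{\mathcal A}\mathrm m_2<+\infty$. Suppose that $\operatorname{supp}\mu\cap S=\emptyset$ and $T\in L^1_\mu$ for all $\mu\in\mathcal A$, and that $\tau_2$ is continuous on $\mathcal A$. Then $\tau_2$ is a viscosity solution of $\mathscr H_F(\mu,D\tau_2(\mu))=0$ on $\mathcal A$.*

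*Proof.* Theorem 4.3 applies at each $\mu\in\mathcal A$, and its constant $K$ is bounded on $\mathcal A$. $\square$

**Remark 4.5.** The pointwise form of Theorem 4.3 matters. For $y\in S$, the measures $(1-\varepsilon)\mu+\varepsilon\delta_y$ converge to $\mu$ in $W_2$. So, taken literally, the openness and support hypotheses of Corollary 4.4 hold together only for $\mathcal A=\emptyset$.

Theorem 4.3 needs neither openness nor continuity for $\tau$. Under (N), the same is true for $\tau_2$ at every $\mu$ with $\mu(S)=0$ and $\tau_2(\mu)<+\infty$, because $f_0\ge T$ then gives $\int(1+|x|^2)\,T\,d\mu<+\infty$.

## A. Technical results

The first lemma is the successive minimization used in [6, 11]. Properness allows a direct proof of measurability.

**Lemma A.1** (Lexicographic selection). *Let $X$ be a metric space, and let $\pi:X\to\mathbb R^m$ be continuous, surjective and proper. Let $J_0:X\to[0,+\infty]$ be l.s.c., and let $J_1,J_2,\ldots:X\to\mathbb R$ be continuous and separate points. Then each fibre $\pi^{-1}(z)$ has a unique element $\sigma(z)$ at which $(J_0,J_1,\dots)$ is lexicographically least, and $\sigma$ is Borel.*

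*In particular, every such $\pi$ has a Borel right inverse.*

*Proof.* Start from $X_{-1}(z)=\pi^{-1}(z)$. Let $c_k(z)$ be the minimum of $J_k$ on $X_{k-1}(z)$, and let $X_k(z)$ be the set of minimizers. These sets are nonempty, compact and nested. Since the $J_k$ separate points, their intersection is a single point, which is the required $\sigma(z)$.

By properness and lower semicontinuity, the set

$$E_k=\{(\pi(\xi),a_0,\dots,a_k):\ \xi\in X,\ J_i(\xi)\le a_i\text{ for }0\le i\le k\}$$

is closed in $\mathbb R^m\times\,]-\infty,+\infty]^{k+1}$. Moreover, $c_k(z)\le a$ if and only if $(z,c_0(z),\dots,c_{k-1}(z),a)\in E_k$. By induction, each $c_k$ is Borel.

The map $J=(J_k)_{k\ge1}:X\to\mathbb R^{\mathbb N}$ is continuous and injective, and $X$ is $\sigma$-compact. So for closed $A\subseteq X$, the set $J(A)$ is $\sigma$-compact. Therefore $\sigma^{-1}(A)=\{z:(c_k(z))_{k\ge1}\in J(A)\}$ is Borel.

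For the last assertion, take $J_0=0$ and let the $J_k$ be the distances from the points of a dense sequence. $\square$

The second lemma is needed only when (N) is not imposed. It uses the superposition principle in the following form (Theorem 3.4 in [1]).

*Let $b$ be a Borel field with $|b_t(y)|\le C(1+|y|)$, and let $\{\rho_t\}_{t\in[r,s]}\subseteq\mathscr M^+(\mathbb R^d)$ be a narrowly continuous solution of $\partial_t\rho_t+\operatorname{div}(b_t\rho_t)=0$. Then the $\rho_t$ are the time marginals of a finite positive measure concentrated on integral curves of $b$.*

**Lemma A.2** (Sharing does not lower the cost). *Every admissible clock-function $f_0$ for $\mu\in\mathscr P(\mathbb R^d)$ satisfies $\int f_0\,d\mu\ge\int T\,d\mu$.*

*Proof.* Fix $n$. Write $R=T_n$ and $\boldsymbol\eta=\boldsymbol\eta_n$, and let $v_t$ be the associated field. For $\boldsymbol\eta$-a.e. $(x,\gamma)$, the stopped curve $Y_t(x,\gamma)=\gamma(\min\{t,\theta(\gamma)\})$ is an integral curve of $b_t=\chi_{S^c}v_t$. No integral curve of $b$ can leave $S$: otherwise, from its last time in $S$ before a point outside, it would be an admissible trajectory violating $(S)$.

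Fix $0\le r<s\le R$, and set

$$\rho_t=Y_t\sharp\big((f_0(x)-r)\boldsymbol\eta\big)+r\,\chi_S\,Y_s\sharp\boldsymbol\eta,\qquad t\in[r,s].$$

This is a narrowly continuous solution of the continuity equation with field $b$. Indeed, the first term is carried by integral curves of $b$, and the second is constant in time and concentrated where $b=0$.

Each $\rho_t$ is positive. On $S^c$ it equals $\tilde\mu_t+(t-r)\,e_t\sharp\boldsymbol\eta$. For a Borel set $B\subseteq S$, we have $\{Y_t\in B\}\subseteq\{Y_s\in B\}$, and so

$$\rho_t(B)\ge r\big(\boldsymbol\eta(Y_s\in B)-\boldsymbol\eta(Y_t\in B)\big)\ge0.$$

The superposition principle now applies. Since integral curves of $b$ do not leave $S$,

$$0\le\rho_s(S)-\rho_r(S)=\int_{\{r<\theta\le s\}}(f_0(x)-r)\,d\boldsymbol\eta.$$

Summing over a partition of $[0,R]$ and letting its mesh tend to zero gives $\int_{\{0<\theta\le R\}}(f_0-\theta)\,d\boldsymbol\eta\ge0$. We also have $f_0\ge\theta$ on $\{\theta=0\}$, and $\int_{\{\theta>R\}}(f_0-R)\,d\boldsymbol\eta=\tilde\mu_R(\mathbb R^d)\ge0$. Adding the three contributions,

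$$\int f_0\,d\mu\ge\int\min\{\theta,R\}\,d\boldsymbol\eta\ge\int\min\{T,R\}\,d\mu.$$

Letting $n\to\infty$ concludes the proof by monotone convergence. $\square$

## References

[1] L. Ambrosio and G. Crippa, Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh Sect. A* **144** (2014) 1191–1244.

[2] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd edition, Birkhäuser, Basel (2008).

[3] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, Berlin (1984).

[4] Y. Averboukh and E. Kolpakova, Time-optimal problem in the space of probability measures. Preprint arXiv:2502.20871 (2025).

[5] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, Boston (1997).

[6] J.E. Cardona and L. Kapitanski, Semiflow selection and Markov selection theorems. *Topol. Methods Nonlinear Anal.* **56** (2020) 197–227.

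[7] G. Cavagnari, A. Marigonda, K.T. Nguyen and F.S. Priuli, Generalized control systems in the space of probability measures. *Set-Valued Var. Anal.* **26** (2018) 663–691.

[8] G. Cavagnari, A. Marigonda and B. Piccoli, Optimal synchronization problem for a multi-agent system. *Netw. Heterog. Media* **12** (2017) 277–295.

[9] G. Cavagnari, A. Marigonda and B. Piccoli, Averaged time-optimal control problem in the space of positive Borel measures. *ESAIM: COCV* **24** (2018) 721–740.

[10] G. Cavagnari, A. Marigonda and B. Piccoli, Generalized dynamic programming principle and sparse mean-field control problems. arXiv:1806.06119, version of August 2019.

[11] N.V. Krylov, On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. *Izv. Akad. Nauk SSSR Ser. Mat.* **37** (1973) 691–708.

[12] A. Terpin, N. Lanzetti and F. Dörfler, Dynamic programming in probability spaces via optimal transport. *SIAM J. Control Optim.* **62** (2024) 1183–1206.
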